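\documentclass[a4paper,12pt]{article}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbf{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\krest}{\kappa_{\mathrm{rest}}}
\newcommand{\kcopy}{\kappa_{\mathrm{copy}}}
\def\wh{\widehat}

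\title{A logarithmic threshold for the detection of general breakpoints in time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

In this paper, we ask which breakpoints in a time series can be detected at all. The series follows a known but arbitrary stationary law until an unknown time in the bulk of the sample, and a specified but arbitrary mechanism afterwards. We assume neither Gaussianity, nor mixing, nor independence of the two parts. Let $\kappa$ be the lower limit in probability of the log-likelihood ratio of the $2n$ observations around the breakpoint, divided by $\log n$. We prove that if $\kappa>1$, the breakpoint can be detected and located to within any positive power of the sample size. If $\kappa<1$, there is no consistent test and no consistent estimator of its rescaled location.

We then study independent segments of fractional noise with memory parameter $|d|<1/2$, whose innovations have a finite fourth moment and standardised Fisher information $\cI$. When $\cI\,d\tan(\pi d)>2\pi$ and the segment lengths are proportional to the sample size, a multilevel algorithm equipped with suitable score functions recovers the number of breakpoints, and their locations with errors bounded in probability. It needs no lower bound on the size of the changes. For positive innovation densities the constant $2\pi$ is sharp, and we also find the threshold for a switch to an independent stationary copy.

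\vspace{10pt}\textbf{keywords:} breakpoint detection, Fisher information, long memory, non-Gaussian linear process, phase transition, segmentation.

\section{Introduction}

A long record is seldom produced by one stationary mechanism, and a common remedy is to divide it into stretches that are. Much is known about how to do this for particular models and particular kinds of change. Less is known about a prior question: which breakpoints leave enough of a trace to be found by any method?

For changes in second-order structure, \citet{davis2006} fitted piecewise autoregressions. \citet{cho2012} removed the parametric assumption by segmenting wavelet periodograms at several scales, and later nonparametric methods include those of \citet{preuss2015} and \citet{korkas2017}. Changes in a long-memory parameter were treated by \citet{bardet2007}. The theory in \citet{cho2012} rests on three restrictions. Each breakpoint is a jump in the spectrum of at least a fixed size, the coarse scales are discarded, and the innovations are Gaussian. Some lower bound on the jump is customary throughout the subject, and for the mean of independent observations its optimal form is known \citep{verzelen2023}.

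Lower bounds for general dependent models come mainly from the on-line literature. \citet{lai1998} considered log-likelihood ratios that grow linearly after the change, and \citet{liang2023} allowed other rates of growth that are faster than logarithmic. Such changes are always detectable in a long enough sample. Logarithmic growth has been analysed in special models. \citet{davis1984} added the signal $\epsilon\sqrt{(t-U)^+}$ to Brownian motion at a uniform time $U$, and proved absolute continuity for $\epsilon<2$ and singularity for $\epsilon>\sqrt8$. \citet{yaskov2024} closed the gap, in connection with the Gaussian multiplicative chaos of \citet{kahane1985}. A related threshold for a path hidden in a tree appears in \citet{arias2008}.

Our first aim is to prove one threshold for all stationary laws and all mechanisms of change. Theorem \ref{thm:one} compares the log-likelihood ratio of the $2n$ observations around the breakpoint with $\log n$, and shows that the critical ratio is always one. Above it, the location can be estimated with error $T^{\epsilon}$ for every $\epsilon>0$, where $T$ is the sample size. Below it, consistent detection is impossible, and so is an error of $o(T)$. The critical case is not decided. When the ratio converges to a limit $\kappa>1$, Theorem \ref{thm:two} shows that about $T^{1/\kappa}$ observations after the breakpoint are necessary and sufficient for an alarm.

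The lower bounds use a second moment restricted to a barrier event, an idea familiar from multiplicative chaos \citep{berestycki2017}. Two observations free it from any model. The barrier can be chosen so that the second moment is bounded by a martingale identity, with no correlations to compute. Also, the barrier is respected with non-negligible probability at infinitely many sample sizes, by a record-time argument in the spirit of \citet{pliss1972}.

Our second aim is to find what the three restrictions above leave out. We do this for fractional noise, a linear process whose innovations need not be Gaussian. Its past determines a faint drift in its future, spread over all scales, which an independent continuation cannot reproduce whatever its law. We give a segmentation algorithm that looks for the absence of this drift and needs no minimum jump size (Theorem \ref{thm:three}), and we prove that its threshold is sharp (Theorem \ref{thm:four}). The thresholds involve the Fisher information of the innovations. Hence, of two models with identical covariance matrices, one may have a detectable breakpoint and the other not.

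Section \ref{sec:general} contains the general theory, Section \ref{sec:alg} the algorithm and its consistency, and Section \ref{sec:exact} the exact thresholds for fractional noise. All proofs are in the Appendix.

\section{General breakpoints in stationary time series}
\label{sec:general}

\subsection{The model}

\begin{defn}
Let $P$ be the law of a strictly stationary sequence $\{X_t\}_{t\in\mathbb Z}$ with values in any measurable space. A \emph{break mechanism} is any law $Q$ of the sequence that coincides with $P$ on $\sigma(X_t,\,t\le0)$. We write $Q_\eta$ for the law of $\{X_{t-\eta}\}$ under $Q$, so that $Q_\eta$ has its breakpoint at $\eta$.
\end{defn}

The definition covers a jump in the transfer function of the wavelet model of \citet{cho2012}, a change in the coefficients of a linear or non-linear recursion, a shock that dies away, and a switch to an independent series.

We observe $X_1,\ldots,X_T$. Fix $\zeta\in(0,1/2)$, and let $\eta$ range over the set $\cT$ of integers in $[\zeta T,(1-\zeta)T]$. A class $\cQ$ of break mechanisms is \emph{detectable} if there are tests $\phi_T$ with
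\[
\E_P\phi_T\to0,\qquad \inf_{Q\in\cQ}\min_{\eta\in\cT}\E_{Q_\eta}\phi_T\to1 .
\]
In this section, tests and estimators may depend on $P$ and $\cQ$.

\begin{assum}
\label{assum:one}
The class $\cQ$ is convex and, for each $n$, the laws of $\{X_t\}_{-n<t\le n}$ under its members are dominated by one $\sigma$-finite measure.
\end{assum}

This holds automatically when $\cQ$ consists of a single mechanism.

\begin{defn}
For a $\sigma$-field $\cG$, let $Z(\cG)$ be the density with respect to $Q$ of the absolutely continuous part of $P$ on $\cG$. Put $Z_n=Z(\sigma(X_t,\,-n<t\le n))$ and $\ell_n=-\log Z_n\in(-\infty,\infty]$. The \emph{evidence exponent} of $\cQ$ is
\[
\kappa=\sup\Big\{k\in\mathbb R:\ \sup_{Q\in\cQ}Q(\ell_n<k\log n)\to0\Big\}.
\]
\end{defn}

For a single mechanism, $\kappa$ is the lower limit in probability of $\ell_n/\log n$, in the sense of \citet{han1993}.

\subsection{The detection threshold}

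\begin{thm}
\label{thm:one}
Let $P$ be stationary and let $\cQ$ satisfy Assumption \ref{assum:one}.
\begin{itemize}
\item[(i)] If $\kappa>1$, then $\cQ$ is detectable. For every $\epsilon>0$ there is an estimator $\wh\eta$ with $Q_\eta(|\wh\eta-\eta|\le T^\epsilon)\to1$, uniformly in $Q\in\cQ$ and $\eta\in\cT$.
\item[(ii)] If $\kappa<1$, then $\cQ$ is not detectable. More precisely, there is $c>0$ such that, for infinitely many $T$, some $Q\in\cQ$ satisfies
\[
\frac1{|\cT|}\sum_{\eta\in\cT}\E_{Q_\eta}\phi\le1-c,\qquad
\frac1{|\cT|}\sum_{\eta\in\cT}Q_\eta(|\wh\eta-\eta|>cT)\ge c
\]
for every test $\phi$ with $\E_P\phi\le c$ and every estimator $\wh\eta$.
\end{itemize}
\end{thm}

Part (i) pays for a union bound over all $T$ positions. The likelihood ratios at nearby positions can be strongly dependent, so one might expect that price to be excessive. Part (ii) shows that, at the level of the exponent, it never is.

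As an illustration, let $P$ be i.i.d.\ with unit variance, a positive density and Fisher information $\cI<\infty$, and let $Q$ add $b/\sqrt t$ to $X_t$ for $t\ge1$. Lemma \ref{lem:lan} in the Appendix gives $\kappa=\cI b^2/2$. With Gaussian noise and $b=\epsilon/2$, we obtain the discrete counterpart of the critical value $\sqrt8$ mentioned in the Introduction.

\subsection{Length of the segment after the breakpoint}

Segmentation results often require segments of length at least $T^\Theta$. The next theorem identifies the value of $\Theta$ needed to raise an alarm before the new segment ends. Put $\ell_n^\infty=-\log Z(\sigma(X_t,\,t\le n))$. An \emph{alarm rule} is a sequence of stopping times $\nu_T$ of $X_1,X_2,\ldots$ with $P(\nu_T\le T)\to0$.

\begin{thm}
\label{thm:two}
Let $P$ be stationary and let $Q$ be a break mechanism. Suppose that both $\ell_n/\log n$ and $\ell_n^\infty/\log n$ converge in $Q$-probability to $\kappa\in(1,\infty)$, and let $\Theta\in(0,1)$. If $\Theta>1/\kappa$, some alarm rule has $\min_{\eta\in\cT}Q_\eta(\nu_T\le\eta+T^\Theta)\to1$. If $\Theta<1/\kappa$, every alarm rule has $|\cT|^{-1}\sum_{\eta\in\cT}Q_\eta(\nu_T\le\eta+T^\Theta)\to0$.
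\end{thm}

The usual change-of-measure argument, which treats one position at a time, excludes only $\Theta<1/(\kappa+1)$.

\section{Multilevel segmentation algorithm}
\label{sec:alg}

\subsection{Fractional noise}

Write $(1-z)^{-d}=\sum_{j\ge0}a_jz^j$ and $(1-z)^d=\sum_{j\ge0}\pi_jz^j$, where $|d|<1/2$.

\begin{defn}
Let $\ep_t$ be i.i.d.\ with mean zero and variance $\sigma^2>0$. \emph{Fractional noise started at} $b\in\mathbb Z\cup\{-\infty\}$ is the process $X_t=\sum_{0\le j<t-b}a_j\ep_{t-j}$, $t>b$.
\end{defn}

For $b=-\infty$ this is the stationary process of \citet{hosking1981}. We call $\psi:\mathbb R\to\mathbb R$ a \emph{score function} if it is bounded and has two bounded continuous derivatives, and we put
\begin{equation}
g(\psi)=\E\psi'(\ep_0)-\tfrac12\var\,\psi(\ep_0),\qquad
\cI=2\sigma^2\sup_\psi g(\psi),\qquad v(d)=\frac{d\tan(\pi d)}{\pi}.
\label{eq:defs}
\end{equation}
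The functional $g$ is a form of the score-matching criterion of \citet{hyvarinen2005}. Optimising over multiples of $\psi$ and using Theorem 4.2 in Chapter 4 of \citet{huber1981}, we find that $\cI=\sigma^2\int f'^2/f$ if $\ep_0$ has an absolutely continuous density $f$, and $\cI=\infty$ otherwise. Thus $\cI\ge1$. It equals $1$ for Gaussian and $2$ for Laplace innovations, and it is infinite for uniform or discrete ones.

Let $R^s_t=\sum_{0\le j<t-s}\pi_jX_{t-j}$ be the residual computed from the data after time $s$ only. For any data and any $s<t$, Lemma \ref{lem:c} gives
\begin{equation}
D_u:=R^t_{t+u}-R^s_{t+u}=\sum_{j=1}^{t-s}c_{uj}R^s_{t+1-j},\qquad
c_{uj}=\frac{\sin(\pi d)}{\pi}\,\frac{\Gamma(u-d)\Gamma(j+d)}{\Gamma(u)\Gamma(j)(u+j-1)} .
\label{eq:drift}
\end{equation}
The drift $D$ depends only on the data up to $t$, and $\sum_{u\le n}D_u^2$ is typically close to $\sigma^2v(d)\log n$. If there is no breakpoint, the restarted residuals $R^t_{t+u}$ are close to $\ep_{t+u}+D_u$ and are therefore correlated with $D$. If an independent segment begins after $t$, they are independent of $D$. The algorithm tests for this correlation.

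\subsection{Algorithm}

The inputs are a finite set $\Psi$ of score functions, a number $\kappa_0>1$ and a number $\theta\in(1/\kappa_0,1)$. Let $M=\lfloor T/\log\log T\rfloor$, $n_0=T$ and $n_i=\lfloor n_{i-1}^\theta\rfloor$.

Given a starting point $s$, we use $X_{s+1},\ldots,X_{s+M}$ as a pilot sample. Let $\wh\rho$ be the uncentred lag-one sample autocorrelation of its first differences. Let $\wh d$ be $(1+2\wh\rho)/(1+\wh\rho)$ rounded to a multiple of $M^{-1/2}$, replaced by $0$ if it falls outside $(-1/2,1/2)$. Residuals and the coefficients $c_{uj}$ are computed with $\wh d$. Let $\wh\mu(\psi)$ and $\wh g(\psi)$ be the values of $\E\psi(\ep_0)$ and $g(\psi)$ under the empirical law of $R^s_{s+1},\ldots,R^s_{s+M}$.

For a scale $n$ and a position $t\in[s+M,T-n]$, put $L=\log n$ and
\[
D=(D_u)_{u\le n},\qquad y=\big(\psi(R^t_{t+u})-\wh\mu(\psi)\big)_{u\le n},\qquad \bC=(c_{uj})_{u\le n,\,j\le t-s}.
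\]
We say that there is an \emph{alarm at $(t,n)$} if, for some $\psi\in\Psi$, both of the following hold:
\begin{gather}
\wh g(\psi)\|D\|^2\ge\kappa_0L,\qquad \|D\|^2\le L^{9/8},\qquad \textstyle\sum_u|D_u|^3\le L^{1/2};
\label{eq:f1}\\
\langle D,y\rangle\le L^{7/8}\qquad\text{or}\qquad\|\bC^\top y\|^2\ge L^{5/4}.
\label{eq:f2}
\end{gather}
Condition (\ref{eq:f1}) says that the past predicts a drift strong enough to be seen. Condition (\ref{eq:f2}) says that the drift is missing, or that the data after $t$ contain an implausibly large drift of their own.

\vspace{10pt}
\noindent\textbf{Algorithm}
\begin{description}
\item[Step 1] Set $s=0$.
\item[Step 2] If $s+M+n_1>T$, stop. Otherwise compute the pilot estimates.
\item[Step 3] Let $t_1$ be the first position with an alarm at scale $n_1$. If there is none, stop.
\item[Step 4] For $i=2,3,\ldots$, let $t_i$ be the first position in $[t_{i-1},t_{i-1}+n_{i-1})$ with an alarm at scale $n_i$. As soon as there is none, or $n_i<3$, record $t_{i-1}$ as a breakpoint.
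\item[Step 5] Replace $s$ by the smallest multiple of $M$ that is at least $t_1+n_1$, and return to Step 2.
\end{description}

\subsection{Consistency of detected breakpoints}

\begin{assum}
\label{assum:two}
The breakpoints $0=\eta_0<\eta_1<\cdots<\eta_{N+1}=T$ are at least $\zeta T$ apart, and the segments $(\eta_{p-1},\eta_p]$ are independent. The $p$th segment is fractional noise started at or before $\eta_{p-1}$, whose parameters satisfy
\[
|d|\le\bar d,\qquad\sigma^2\ge1/K,\qquad\E\ep_0^4\le K,\qquad
\max_{\psi\in\Psi}g(\psi)\,\sigma^2v(d)\ge\kappa_1 .
\]
The constants $\bar d<1/2$, $K$ and $\kappa_1>\kappa_0$ are fixed. The parameters and innovation laws may vary with $p$ and $T$.
\end{assum}

Nothing is assumed about the difference between neighbouring segments. Their laws may be far apart, may approach each other at any rate, or may coincide.

\begin{thm}
\label{thm:three}
Under Assumption \ref{assum:two}, the recorded breakpoints $\wh\eta_1,\ldots,\wh\eta_{\wh N}$ satisfy
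\[
\pr\big\{\wh N=N;\ |\wh\eta_p-\eta_p|\le h_T,\ 1\le p\le N\big\}\to1
\]
for every sequence $h_T\to\infty$.
\end{thm}

\subsection{Choice of $\Psi$, $\kappa_0$ and $\theta$}
\label{sec:choice}

By (\ref{eq:defs}), a score function with $g(\psi)\sigma^2v(d)>1$ exists exactly when $d\neq0$ and $\cI\,d\tan(\pi d)>2\pi$. Given the bound on fourth moments, the same $\psi$ serves for all nearby values of $d$ and all weakly nearby innovation laws. One finite $\Psi$ and one $\kappa_1>1$ therefore cover any compact family of models above this threshold. Any $\kappa_0\in(1,\kappa_1)$ and $\theta\in(1/\kappa_0,1)$ will then do.

The evidence accumulates only logarithmically. The algorithm is meant to show that the threshold is attainable, and we make no claim about its performance at moderate sample sizes.

\section{Exact thresholds for fractional noise}
\label{sec:exact}

Let $P$ be stationary fractional noise. An \emph{independent continuation} is a break mechanism under which $\{X_t\}_{t>0}$ is independent of $\{X_t\}_{t\le0}$. Two such mechanisms keep $d$ and the innovation law unchanged. In the \emph{restart from rest}, the continuation is fractional noise started at $0$. In the \emph{independent copy}, it is stationary. Put
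\begin{gather*}
\krest=\frac{\cI\,d\tan(\pi d)}{2\pi},\\
\kcopy=\frac{\cI\,d\tan(\pi d)}{\pi}-\frac{d^2}2-\frac1{2\pi^2}\,\mathrm{arsinh}^2\big(\sqrt{\cI-1}\,\sin(\pi d)\big).
\end{gather*}

\begin{thm}
\label{thm:four}
Let $0<|d|<1/2$ and $\E\ep_0^4<\infty$.
\begin{itemize}
\item[(i)] If $\krest>1$, and in particular if $\cI=\infty$, the class of all independent continuations is detectable. The breakpoint can be located with an error bounded in probability, uniformly over this class.
\end{itemize}
Suppose now that $\cI<\infty$ and that the innovation density is positive.
\begin{itemize}
\item[(ii)] If $\krest<1$, the restart from rest is not detectable.
\item[(iii)] The independent copy is detectable if $\kcopy>1$, and is not detectable if $\kcopy<1$.
\end{itemize}
\end{thm}

Assumption \ref{assum:two} allows a restart from rest. Part (ii) therefore shows that, below the threshold of Section \ref{sec:choice}, no method estimates $N$ consistently, even with all parameters known. The test constructed for (iii) uses $d$ and the innovation law.

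\begin{table}[ht]
\caption{Critical values of $|d|$.}
\label{table:d}
\centering
\begin{tabular}{lcccc}
\hline\hline
$\cI$ & $1$ (Gaussian) & $2$ (e.g.\ Laplace) & $10$ & $\infty$\\
\hline
all independent continuations & $0.476$ & $0.454$ & $0.342$ & $0$\\
independent copy & $0.458$ & $0.425$ & $0.288$ & $0$\\
\hline
\end{tabular}
\end{table}

Table \ref{table:d} gives some critical values. At $d=0.44$, for example, a switch to an independent copy is detectable with Laplace innovations but not with Gaussian ones. The two models have the same covariance matrix, both with and without the breakpoint.

\appendix
\section{The proofs of Theorems 1 and 2}

The letters $C$ and $c$ denote positive constants that may change from line to line. Along increasing $\sigma$-fields $\cG_0\subset\cG_1\subset\cdots$, the sequence $Z(\cG_m)$ is a non-negative $Q$-supermartingale. Hence
\begin{equation}
Q\Big(\sup_mZ(\cG_m)>xZ(\cG_0)\ \Big|\ \cG_0\Big)\le1/x,\qquad x>0.
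\label{eq:ville}
\end{equation}
Let $\cL_\eta(t)\in[0,\infty]$ be the likelihood ratio of $Q_\eta$ to $P$ on $\cF_t=\sigma(X_1,\ldots,X_t)$. It is a $P$-supermartingale, and it equals $1$ for $t\le\eta$.

\begin{lem}
\label{lem:second}
Let $\nu\le T$ be a stopping time and let $b_0,b_1,\ldots$ be positive numbers. For an interval $A\subset\cT$, put
\[
G_\eta=\{\eta<\nu,\ \cL_\eta(\nu)\le b_m\cL_\eta(\eta+m)\text{ for }0\le m<\nu-\eta\},\qquad
S_A=\sum_{\eta\in A}\cL_\eta(\nu)1_{G_\eta}.
\]
Then $\E_PS_A^2\le2|A|\sum_{m<|A|}b_m$. Also $Q_\eta(F\cap G_\eta)=\E_P[\cL_\eta(\nu)1_{F\cap G_\eta}]$ for $F\in\cF_\nu$.
\end{lem}
\noindent\textbf{Proof.}
For $\eta\le t$,
\[
\cL_\eta(\nu)1_{G_\eta}\,\cL_t(\nu)1_{G_t}\le b_{t-\eta}\,\cL_\eta(t)\,1_{\{\nu>t\}}\cL_t(\nu).
\]
By optional stopping, $\E_P[1_{\{\nu>t\}}\cL_t(\nu)\mid\cF_t]\le\cL_t(t)=1$. Since $\E_P\cL_\eta(t)\le1$, the right-hand side has mean at most $b_{t-\eta}$. Summing over pairs gives the first claim. The second holds because $\cL_\eta(\nu)\le b_0<\infty$ on $G_\eta$. \hfill$\square$

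\begin{lem}
\label{lem:record}
If $\kappa<1$, there are $k_1\in(0,1)$ and $c_1>0$ with the following property. For infinitely many $T=2^j$, some $Q\in\cQ$ gives probability at least $2c_1$ to the event
\begin{equation}
Z_T\ge T^{-k_1},\qquad Z_{2^i}\le(T/2^i)^{k_1}Z_T\quad(0\le i\le j).
\label{eq:record}
\end{equation}
\end{lem}
\noindent\textbf{Proof.}
There are $k\in(0,1)$ and $c_0>0$ such that, for infinitely many $n$, some $Q\in\cQ$ has $Q(Z_n>n^{-k})\ge2c_0$. Take such a pair, and let $2^J\le n<2^{J+1}$. By (\ref{eq:ville}),
\begin{equation}
Q\big(Z_{2^J}\ge c_02^{-k(J+1)}\big)\ge c_0.
\label{eq:dyadic}
\end{equation}
Fix $k_1\in(k,1)$. Put $U_j=2^{k_1j}Z_{2^j}$, $V_{-1}=1$, $V_j=\max(V_{j-1},U_j)$ and $\Delta_j=\log(V_j/V_{j-1})\ge0$. Given $U_0,\ldots,U_{j-1}$, the mean of $U_j$ is at most $2V_{j-1}$. Therefore
\[
\E_Q\Delta_j^2\le\E_Qe^{\Delta_j}\le1+\E_Q(U_j/V_{j-1})\le3 .
\]
On the other hand, (\ref{eq:dyadic}) gives $\sum_{j\le J}\E_Q\Delta_j=\E_Q\log V_J\ge c'J$ for large $J$, where $c'>0$ depends only on $c_0$, $k$ and $k_1$. Each term is at most $\sqrt3$, so for large $J$ some $j\in[\sqrt J,J]$ has $\E_Q\Delta_j\ge c'/2$. By the Cauchy--Schwarz inequality, $Q(\Delta_j>0)\ge c'^2/12$. Finally, $\Delta_j>0$ implies (\ref{eq:record}). \hfill$\square$

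\vspace{6pt}
\noindent\textbf{Proof of Theorem \ref{thm:one}(ii).}
Take a large $T$ and its $Q$ from Lemma \ref{lem:record}, and fix $k_2\in(k_1,1)$ and $\eta\in\cT$. Put $Y_m=Z(\sigma(X_t,\,-\eta<t\le m))$. Then $Y_0=1$, and the law of $\{Y_m\}$ under $Q$ is that of $\{1/\cL_\eta(\eta+m)\}$ under $Q_\eta$. By (\ref{eq:ville}), outside an event of probability at most $C/x$,
\[
Z_T\le xY_{T-\eta},\qquad
\sup_{m\ge2^i}Y_m\le x(T/2^i)^{k_2-k_1}Z_{2^i}\quad\text{whenever }1\le 2^i\le\zeta T .
\]
Fix $x$ with $C/x\le c_1$, and intersect with (\ref{eq:record}). For $1\le m\le T-\eta$, use the largest $i$ with $2^i\le\min(m,\zeta T)$, which has $2^i\ge\zeta m/2$. For $m=0$, use $Z_T\ge T^{-k_1}$. We obtain
\[
Y_m\le b_mY_{T-\eta}\quad(0\le m\le T-\eta),\qquad b_m=C\{T/(m+1)\}^{k_2}.
\]
Thus $Q_\eta(G_\eta)\ge c_1$ for every $\eta\in\cT$, where $G_\eta$ is the event of Lemma \ref{lem:second} with $\nu=T$.

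Since $k_2<1$, we have $\sum_{m<T}b_m\le CT$. For any test $\phi$,
\[
\sum_{\eta\in\cT}\E_{Q_\eta}[\phi1_{G_\eta}]=\E_P[\phi S_{\cT}]\le CT(\E_P\phi)^{1/2}.
\]
The average power is therefore at most $1-c_1+C(\E_P\phi)^{1/2}$.

For an estimator $\wh\eta$ and a small $\epsilon>0$, divide $\cT$ into consecutive intervals $A$ of length $\lceil3\epsilon T\rceil$, the last possibly shorter. The set $\{\eta:|\eta-\wh\eta|\le\epsilon T\}$ meets at most two of them. Hence
\[
\sum_{\eta\in\cT}Q_\eta(|\wh\eta-\eta|\le\epsilon T,\ G_\eta)\le2\,\E_P\max_AS_A\le2\Big(\sum_A\E_PS_A^2\Big)^{1/2}\le CT\epsilon^{(1-k_2)/2}.
\]
Both assertions follow for a sufficiently small $c$. \hfill$\square$

\vspace{6pt}
\noindent\textbf{Proof of Theorem \ref{thm:one}(i).}
Take $1<k<k'<\kappa$. Over tests based on the window $(-n,n]$,
\[
\inf_\phi\{n^k\E_P\phi+\E_Q(1-\phi)\}=\E_Q\min(1,n^kZ_n)\le Q(\ell_n<k'\log n)+n^{k-k'},
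\]
which tends to zero uniformly in $Q\in\cQ$. By Assumption \ref{assum:one}, the tests form a weak-$*$ compact convex set, on which the expression in braces is affine and continuous. It is also affine in $Q$. The minimax theorem \citep{sion1958} allows us to interchange $\inf_\phi$ and $\sup_Q$. After thresholding the resulting test at $1/2$, we have for large $n$ an event $F_n$, depending on the window only, with
\begin{equation}
P(F_n)\le n^{-k},\qquad\inf_{Q\in\cQ}Q(F_n)\to1.
\label{eq:fn}
\end{equation}
Let $F_n(t)$ be its translate to the window $(t-n,t+n]$. Fix $\beta\in(1/k,1)$ and $r\ge1$ with $\beta^r\le\epsilon$, and put $m_i=\lfloor T^{\beta^i}\rfloor$. The test that rejects on $\bigcup_{t\in\cT}F_{m_1}(t)$ is consistent, because $Tm_1^{-k}\to0$.

Let $\wh\eta$ be the first $t\in\cT$ at which $F_{m_1}(t),\ldots,F_{m_r}(t)$ all occur. By (\ref{eq:fn}), $\wh\eta$ exists and is at most $\eta$ with probability tending to one. If $\eta-m_{i-1}<t\le\eta-m_i$, then $F_{m_i}(t)$ involves only data up to the breakpoint, so its probability is at most $m_i^{-k}$. Hence $Q_\eta(\wh\eta\le\eta-m_r)\le\sum_{i=1}^rm_{i-1}m_i^{-k}\to0$. \hfill$\square$

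\vspace{6pt}
\noindent\textbf{Proof of Theorem \ref{thm:two}.}
Put $n=\lfloor T^\Theta\rfloor$. If $\Theta\kappa>1$, use (\ref{eq:fn}) with $1/\Theta<k<\kappa$, and stop at $t+n$ for the first $t\in\cT$ at which $F_n(t)$ occurs.

Now let $\Theta\kappa+2\epsilon<1$ with $\epsilon>0$. We claim that, with $Q_\eta$-probability tending to one uniformly in $\eta\in\cT$,
\begin{equation}
\max_{0\le m\le n}|\log\cL_\eta(\eta+m)-\kappa\log(m+1)|\le\epsilon\log T .
\label{eq:unif}
\end{equation}
Fix $r>3\kappa/\epsilon$, and put $m_0=0$ and $m_i=\lfloor n^{i/r}\rfloor$ for $1\le i\le r$. By (\ref{eq:ville}), $-\log Y_{m_i}$ lies between $\ell_{m_i}-O_p(1)$ and $\ell^\infty_{m_i}+O_p(1)$. The error in (\ref{eq:unif}) is thus $o_p(\log T)$ at each $m_i$. On $[m_i,m_{i+1}]$, the lower bound follows from (\ref{eq:ville}) started at $m_i$. For the upper bound, start (\ref{eq:ville}) at the first passage of $-\log Y_m$ above $\kappa\log(m_{i+1}+1)+(\epsilon/2)\log T$. A passage by time $m_{i+1}$ would leave $-\log Y_{m_{i+1}}$ above that level less $O_p(1)$, so its probability tends to zero. This proves the claim.

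Apply Lemma \ref{lem:second} with $\nu=\min(\nu_T,T)$ and $b_m=T^{2\epsilon}\{(n+1)/(m+1)\}^\kappa$. Then $\sum_mb_m=o(T)$, so $\sum_\eta Q_\eta(G_\eta)=\E_PS_{\cT}=o(T)$. The event $G_\eta$ contains the intersection of (\ref{eq:unif}) with $\{\eta<\nu_T\le\eta+n\}$. Since $Q_\eta(\nu_T\le\eta)=P(\nu_T\le\eta)\to0$, the theorem follows. \hfill$\square$

\section{The proof of Theorem 3}

Lemma \ref{lem:c} collects the properties of the coefficients $c_{uj}$. Lemma \ref{lem:null} bounds the probability of a false alarm, and Lemma \ref{lem:alt} that of a missed one.

Throughout, $L=\log n$. For matrices, $\|\cdot\|$ and $\|\cdot\|_\HS$ are the operator and Hilbert--Schmidt norms. We use two standard facts about independent centred variables with bounded fourth moments. A linear form with coefficient vector $a$ has fourth moment at most $C\|a\|^4$, and a quadratic form with matrix $\bB$ has variance at most $C\|\bB\|_\HS^2$.

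\begin{lem}
\label{lem:c}
We have $\sum_{k<u}\pi_ka_{u+j-1-k}=c_{uj}$ for $u,j\ge1$, and (\ref{eq:drift}) holds. Uniformly for $d$ in compact subsets of $(-1/2,1/2)$, the infinite matrix $(c_{uj})$ has bounded operator norm, and
\[
\sum_jc_{uj}^2=\frac{v(d)+o(1)}u\quad(u\to\infty),\qquad\sum_uc_{uj}^2\le\frac Cj,\qquad\sum_{u\le n<j}c_{uj}^2\le C .
\]
\end{lem}
\noindent\textbf{Proof.}
The case $d=0$ is trivial. Otherwise, the recursions $(k+1)\pi_{k+1}=(k-d)\pi_k$ and $(k+1)a_{k+1}=(k+d)a_k$ give, by induction on $u\le m$,
\[
\sum_{k<u}\pi_ka_{m-k}=-\frac{u\pi_u\,(m-u+1)a_{m-u+1}}{dm}.
\]
For $m=u+j-1$ this is $c_{uj}$. Substituting $X_t=\sum_{k<t-s}a_kR^s_{t-k}$ into $R^t_{t+u}$ gives (\ref{eq:drift}). By Stirling's formula,
\begin{equation}
c_{uj}=\frac{\sin(\pi d)}\pi\,\frac{(j/u)^d}{u+j}\,\{1+O(u^{-1}+j^{-1})\}.
\label{eq:stirling}
\end{equation}
Schur's test with weights $j^{-1/2}$ bounds the operator norm. The remaining claims follow by comparison with integrals, using $\int_0^\infty x^{2d}(1+x)^{-2}dx=2\pi d/\sin(2\pi d)$. \hfill$\square$

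\vspace{6pt}
Fix a deterministic starting point $s$, and let $(s,\eta]$ be the rest of its segment, with $\eta-s\ge\zeta T/2$. The first differences of fractional noise have moving-average coefficients $O(j^{d-2})$ and, in the stationary case, lag-one autocorrelation $(d-1)/(2-d)$. Their pilot autocovariances have bias and variance $O(1/M)$, so $\wh d-d=O_p(M^{-1/2})$. Because of the rounding, $\wh d$ lies with arbitrarily high probability in a set of boundedly many deterministic values. We may therefore treat $\wh d$ as deterministic, with $\delta=\wh d-d=O(M^{-1/2})$. This is Le Cam's discretisation device \citep[Section 5.7]{vaart1998}.

Let $R^\circ$ be the residuals on $(s,\eta]$ computed with the true $d$. Then
\begin{equation}
R^\circ_t=\ep_t+\sum_{j\ge1}c_{t-s,j}(d)\,\ep_{s+1-j},\qquad R^s=\mathbf\Pi R^\circ .
\label{eq:resid}
\end{equation}
Here innovations before the start of the process are zero, and $\mathbf\Pi$ is the lower triangular Toeplitz matrix of the filter $(1-z)^\delta$. Its entries at lag $1\le k\le T$ are $O(|\delta|/k)$, so $\|\mathbf\Pi-\bI\|\le C|\delta|\log T$. By Lemma \ref{lem:c}, the covariance matrices of $R^\circ$ and $R^s$ have bounded norms. Moreover $r_t:=R^s_t-\ep_t$ depends only on innovations before $t$, and
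\begin{equation}
\E r_t^2\le C\{(t-s)^{-1}+M^{-1}\}.
\label{eq:r}
\end{equation}
Write $\mu=\E\psi(\ep_0)$, $\alpha=\E\psi'(\ep_0)$ and $V=\var\,\psi(\ep_0)$. By (\ref{eq:r}), the errors of $\wh\mu$ and $\wh g$ are $O_p(M^{-1/2})$. Hence the event
\[
\mathcal A=\{|\wh\mu-\mu|\le n_1^{-1/2}\text{ and }|\wh g-g|\le1/\log T\text{ for all }\psi\in\Psi\}
\]
has probability tending to one.

The variable $\psi(\ep_0+x)-\mu$ is bounded, with mean $\alpha x+O(x^2)$ and variance $V+O(|x|)$. Its cumulant generating function has a bounded third derivative. Consequently, for all real $w$ and $x$,
\begin{equation}
\log\E\exp[w\{\psi(\ep_0+x)-\mu\}]\le\alpha wx+\tfrac12Vw^2+C(|w|^3+|w|x^2).
\label{eq:cgf}
\end{equation}

\begin{lem}
\label{lem:null}
For $3\le n\le n_1$ and $s+M\le t\le\eta-n$,
\[
\pr\Big(\text{alarm at }(t,n),\ \mathcal A,\ \textstyle\sum_{u\le n}r_{t+u}^2\le L^{1/4}\Big)\le C\exp(-\kappa_0L+CL^{7/8}).
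\]
\end{lem}
\noindent\textbf{Proof.}
It suffices to treat one $\psi$ and large $n$. We have $R^t_{t+u}=\ep_{t+u}+x_u$, where $x_u=D_u+r_{t+u}$ is predictable. Applying (\ref{eq:cgf}) successively with $w=-D_u$ gives $\E e^W\le1$, where
\[
W=-\sum_uD_u\{\psi(R^t_{t+u})-\mu\}+g(\psi)\|D\|^2-C\sum_u\big(|D_u|^3+|D_ur_{t+u}|+|D_u|r_{t+u}^2\big).
\]
On the event of the lemma, (\ref{eq:f1}) gives $g(\psi)\|D\|^2\ge\kappa_0L-L^{1/8}$. The last sum is $O(L^{13/16})$, and replacing $\mu$ by $\wh\mu$ changes the first sum by at most $\|D\|\le L^{9/16}$. So the first alternative in (\ref{eq:f2}) forces $W\ge\kappa_0L-CL^{7/8}$, and Markov's inequality applies.

For the second alternative, write $y=\bar y+z$, where $\bar y_u$ is the conditional mean of $y_u$ given the innovations before $t+u$. On our event, $\|\bar y\|\le C\|x\|+1\le CL^{9/16}$, so the second alternative forces $\|\bC^\top z\|^2\ge L^{5/4}/2$. The $z_u$ are bounded martingale differences, so $\E e^{\langle w,z\rangle}\le e^{C\|w\|^2}$ for deterministic $w$. As in \citet{hsu2012}, take $w=\sqrt{2c}\,\bC\gamma$ and average over a standard Gaussian vector $\gamma$. Since $\|\bC\|\le C$ and $\|\bC\|_\HS^2\le CL$, we get $\E\exp(c\|\bC^\top z\|^2)\le e^{CL}$ for small $c$. The probability of this alternative is thus at most $\exp(CL-cL^{5/4}/2)$. \hfill$\square$

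\begin{lem}
\label{lem:alt}
Suppose that $\eta\le T-n_1$, and that the data after $\eta$ are independent of those in $(s,\eta]$, with any law. Then for large $T$ and $3\le n\le n_1$,
\[
\pr(\text{no alarm at }(\eta,n),\ \mathcal A)\le CL^{-1/4}.
\]
\end{lem}
\noindent\textbf{Proof.}
We may assume that $n$ is large. Put $m=\eta-s$, $\bC_n=(c_{uj})_{u,j\le n}$, $\xi=(\ep_{\eta+1-j})_{j\le n}$ and $D^\circ=\bC_n\xi$. We first show that
\begin{equation}
\E\|D-D^\circ\|^2\le C .
\label{eq:dd}
\end{equation}
By (\ref{eq:drift}) and (\ref{eq:resid}), the difference has three parts. The part due to $\mathbf\Pi-\bI$ contributes at most $CL\delta^2\log^2T\le C$. The innovations with $n<j\le m$ contribute at most $C\sum_{u\le n<j}c_{uj}^2\le C$. The sum in (\ref{eq:resid}) contributes at most $C$ times the squared Hilbert--Schmidt norm of the matrix with $(u,k)$ entry $\sum_{j\le m}c_{uj}\,c_{m+1-j,k}(d)$. Split this product at $j=m/2\ge n$. For $j>m/2$ the first factor has bounded Hilbert--Schmidt norm, and for $j\le m/2$ the second has. Both have bounded operator norm, so (\ref{eq:dd}) follows.

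Thus $\|D-D^\circ\|\le L^{1/8}$, except with probability $CL^{-1/4}$. The quadratic form $\|D^\circ\|^2$ has mean $\{\sigma^2v(\wh d)+o(1)\}L$ and variance at most $CL$. Also $\E\sum_u|D_u^\circ|^3\le C\sum_uu^{-3/2}\le C$. Take $\psi$ with $g(\psi)\sigma^2v(d)\ge\kappa_1>\kappa_0$. Then (\ref{eq:f1}) holds on $\mathcal A$, except with probability $CL^{-1/4}$.

Let $y^*$ be $y$ with $\mu$ in place of $\wh\mu$, so that $\|y-y^*\|\le1$ on $\mathcal A$. The vector $y^*$ is a function of the data after $\eta$, and $\langle D,y^*\rangle=\sum_j(\bC^\top y^*)_jR^s_{\eta+1-j}$. By independence and the bound on the covariance matrix of $R^s$,
\[
\E[\langle D,y^*\rangle^2\mid y^*]\le C\|\bC^\top y^*\|^2 .
\]
If $\mathcal A$ and (\ref{eq:f1}) hold but (\ref{eq:f2}) fails, then $\langle D,y^*\rangle>L^{7/8}/2$ and $\|\bC^\top y^*\|^2<2L^{5/4}$. By Chebyshev's inequality, this has probability at most $CL^{-1/2}$. \hfill$\square$

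\vspace{6pt}
We now prove Theorem \ref{thm:three}. Let $\eta$ be a breakpoint. Call level $i$ \emph{good} if there is an alarm at $(\eta,n_i)$, and none at $(t,n_i)$ for any $t\ge s+M$ in $(\eta-n_{i-1},\eta-n_i]$. Put $L_i=\log n_i$.

All the windows of these positions $t$ lie in one interval, over which $\sum_tr_t^2$ has mean at most $Cn_{i-1}/M\le C\log(2+L_i)$, by (\ref{eq:r}). We apply Markov's inequality once to this sum, Lemma \ref{lem:null} to each $t$, and Lemma \ref{lem:alt} to $\eta$. Since $n_{i-1}\le(n_i+1)^{1/\theta}$ and $\kappa_0>1/\theta$,
\[
\pr(\text{level }i\text{ is not good},\ \mathcal A)\le CL_i^{-1/5}.
\]
Given $h\ge3$, let $i$ be the last level with $n_i\ge h$, so that $n_i\le(h+1)^{1/\theta}$. The $L_i$ decrease geometrically. Hence levels $1,\ldots,i$ are all good, except with probability $C(\log h)^{-1/5}+o(1)$. In that case $\eta-n_l<t_l\le\eta$ for all $l\le i$, by induction. The later steps move the estimate by at most $\sum_{l\ge i}n_l\le Cn_i$, the sum running over the levels used. Since $h$ is arbitrary, the error is bounded in probability.

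When level $1$ is good, $t_1+n_1\in(\eta,\eta+n_1]$. The next starting point then takes one of at most two deterministic values in $(\eta,\eta+2M]$, and the argument applies to each of them. In the last segment, the same bound on false alarms shows that Step 3 finds none, with probability tending to one. There are at most $1/\zeta$ segments, so the theorem follows. \hfill$\square$

\section{The proof of Theorem 4}

For part (i), choose $\psi$ with $g(\psi)\sigma^2v(d)>1$, take $\kappa_0$ strictly between $1$ and this number, and run Steps 1--4 once. The analysis of the first breakpoint in Appendix B uses nothing about the later data except their independence of the earlier data. It gives both assertions, with the test that rejects when Step 3 finds an alarm.

From now on $\cI<\infty$, the density $f$ is positive, and we normalise $\sigma=1$. The next lemma adapts the usual expansion in quadratic mean \citep[Chapter 7]{vaart1998} to shifts whose squares have a divergent sum.

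\begin{lem}
\label{lem:lan}
Let $\{x_u\}$ be independent of $\{\ep_u\}_{u\ge1}$, with $\E x_u^4\le Cu^{-2}$ and $\sum_ux_u^2=\infty$ almost surely. Then
\[
\sum_{u\le n}\log\frac{f(\ep_u)}{f(\ep_u+x_u)}=\Big\{\frac\cI2+o_p(1)\Big\}\sum_{u\le n}x_u^2 .
\]
\end{lem}
\noindent\textbf{Proof.}
Let $h=\sqrt f$, so that $\int h'^2=\cI/4$, and put $W_u=h(\ep_u+x_u)/h(\ep_u)-1$. Let $H$ be the uncentred Hardy--Littlewood maximal function of $h'$, divided by $h$. Then $|W_u|\le|x_u|H(\ep_u)$, and $\E H(\ep_0)^2<\infty$ by the maximal theorem. For every $\epsilon>0$,
\[
\sum_u\pr(|W_u|>\epsilon)\le\E\sum_u\min\{1,C\epsilon^{-4}u^{-2}H(\ep_0)^4\}\le C\epsilon^{-2}\E H(\ep_0)^2<\infty .
\]
So $W_u\to0$ almost surely. Also $x_u\to0$ almost surely, because $\sum_u\E x_u^4<\infty$.

Condition on $\{x_u\}$. The $W_u$ are then independent, with
\[
\E W_u^2=\int\{h(\cdot+x_u)-h\}^2=\{\cI/4+o(1)\}x_u^2,\qquad\E W_u=-\tfrac12\E W_u^2 .
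\]
Chebyshev's inequality gives $\sum W_u=\{-\cI/8+o_p(1)\}\sum x_u^2$. The ratios $W_u^2/x_u^2\le H(\ep_u)^2$ are uniformly integrable, so the weak law for weighted sums gives $\sum W_u^2=\{\cI/4+o_p(1)\}\sum x_u^2$. The claim follows from $-2\log(1+W)=-2W+\{1+o(1)\}W^2$ as $W\to0$. \hfill$\square$

\begin{lem}
\label{lem:det}
For $\cJ>0$, $L^{-1}\log\det(\bI+\cJ\bC_n\bC_n^\top)$ converges to a limit $\Lambda(\cJ)$. The function $\Lambda$ is continuous, and $\kcopy=\cI v(d)-\Lambda(\cI)/2$.
\end{lem}
\noindent\textbf{Proof.}
View $\bC_n$ as an integral operator on $L^2[1,n+1]$ with a step kernel. By (\ref{eq:stirling}), it is within $O(1)$, in Hilbert--Schmidt norm, of the operator with kernel $\pi^{-1}\sin(\pi d)(y/x)^d/(x+y)$. In logarithmic coordinates the latter is the restriction, to an interval of length $\log(n+1)$, of convolution with $\sin(\pi d)e^{-dx}/\{2\pi\cosh(x/2)\}$. The Fourier transform of this function has squared modulus
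\[
\lambda(\omega)=\frac{\sin^2(\pi d)}{\cosh^2(\pi\omega)-\sin^2(\pi d)} .
\]
As in \citet{kac1954}, writing traces as multiple integrals and using dominated convergence gives $L^{-1}\tr(\bC_n\bC_n^\top)^p\to(2\pi)^{-1}\int\lambda^p$ for each integer $p\ge1$. The replacement of the kernel changes each trace by only $O(L^{1/2})$. Uniform polynomial approximation of $\log(1+\cJ x)/x$ yields the limit $\Lambda(\cJ)=(2\pi)^{-1}\int\log(1+\cJ\lambda)$. Finally,
\[
\frac1{2\pi}\int_{\mathbb R}\log\Big(1-\frac z{\cosh^2(\pi\omega)}\Big)d\omega=-\frac{\arcsin^2\sqrt z}{\pi^2},\qquad z<1,
\]
as one sees by differentiating in $z$ and substituting $\tanh(\pi\omega)$. Use this identity at $z=\sin^2(\pi d)$ and at $z=-(\cI-1)\sin^2(\pi d)$. \hfill$\square$

\vspace{6pt}
Place the breakpoint at $0$. The residuals $e=(R^0_u)_{u\le n}$, computed with the true $d$, are an invertible function of $X_1,\ldots,X_n$. Let $\xi_j$ be the innovation of the old segment at time $1-j$, and put $A_u=\sum_{j\ge1}c_{uj}\xi_j$. Under $P$, the conditional density of $e$ given $\{\xi_j\}$ is $\prod_uf(e_u-A_u)$. Let $\ell_n^*$ be the log-likelihood ratio of $Q$ to $P$ based on $e$ and all the $\xi_j$. By (\ref{eq:ville}), $\ell_n\le\ell_n^*+O_p(1)$ under $Q$.

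\vspace{6pt}
\noindent\textbf{Proof of (ii).}
Under the restart from rest, $e_u=\ep_u$. Lemma \ref{lem:c} gives $\sum_{u\le n}A_u^2=\{v(d)+o_p(1)\}L$. By Lemma \ref{lem:lan} with $x_u=-A_u$, we have $\ell_n^*/L\to\krest$ in probability. Hence $\kappa\le\krest<1$, and Theorem \ref{thm:one} applies. \hfill$\square$

\vspace{6pt}
Under the independent copy, $e_u=\ep_u+A'_u$. Here $A'_u=\sum_jc_{uj}\xi'_j$, and the $\xi'_j$ are the unobserved early innovations of the copy. Below, $\xi$, $\xi'$, $A$ and $A'$ denote the vectors of the first $n$ terms.

Choose a score function with $g(\psi)>0$, and rescale it so that $\alpha=V=:\cJ$. By (\ref{eq:defs}), $\cJ$ can be taken arbitrarily close to $\cI$. Put
\[
y_u=\frac{\psi(e_u)-\mu}{\cJ},\qquad y^\circ_u=(\bC_n\xi')_u+\frac{\psi(\ep_u)-\mu}{\cJ}.
\]
Thus $y^\circ$ follows a linear model with noise variance $1/\cJ$. Given all the $\xi'_j$, the coordinates of $y-y^\circ$ are independent. Their variances are at most $CA_u'^2$, and their means are $\beta_u=\sum_{j>n}c_{uj}\xi_j'+O(A_u'^2)$, where $\E\|\beta\|^2\le C$. So if a deterministic matrix $\bB$, with columns $\bB_u$, has $\|\bB\|\le C$ and $\|\bB\|^2_\HS\le CL$, then
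\begin{equation}
\E\|\bB(y-y^\circ)\|^2\le C+C\sum_u\|\bB_u\|^2/u\le C\log L .
\label{eq:lin}
\end{equation}
The last step splits the sum at $u=L$.

\vspace{6pt}
\noindent\textbf{Proof of (iii) when $\kcopy<1$.}
Let $p$ be the marginal density of $e$, and put $\iota_n=\log\{\prod_uf(e_u-A'_u)/p(e)\}$. By Lemma \ref{lem:lan},
\begin{equation}
\ell_n^*=\sum_{u\le n}\log\frac{f(\ep_u)}{f(\ep_u+A'_u-A_u)}-\iota_n=\cI v(d)L-\iota_n+o_p(L).
\label{eq:split}
\end{equation}
We bound $\iota_n$ from below by predicting the hidden innovations from $e$.

Write $\mathbf S=\bI+\cJ\bC_n^\top\bC_n=\bU^\top\mathrm{diag}(s_j)\bU$, with $\bU$ unit lower triangular. The best linear predictor of $\xi'$ from $y^\circ$ is $\cJ\mathbf S^{-1}\bC_n^\top y^\circ$, with error covariance $\mathbf S^{-1}$. Hence the best linear predictors of $\xi'_j$ from $y^\circ,\xi_1',\ldots,\xi_{j-1}'$ form the vector
\[
w^\circ=(\bI-\bU)\xi'+\bB y^\circ,\qquad\bB=\cJ\bU\mathbf S^{-1}\bC_n^\top,
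\]
and their error variances are $1/s_j$. In particular $1\le s_j\le\mathbf S_{jj}\le1+C/j$ and $\|\bU\|^2\le\|\mathbf S\|\le C$, so (\ref{eq:lin}) applies to $\bB$. Also
\[
\E w_j^\circ\xi'_j=\E w_j^{\circ2}=1-1/s_j\le C/j,\qquad\sum_j(1-1/s_j)=\log\det\mathbf S+O(1).
\]

Let $w=(\bI-\bU)\xi'+\bB y$, so that $w_j$ is a function of $e,\xi_1',\ldots,\xi_{j-1}'$. Let $\chi$ be a bounded function with $\E\chi(\ep_0)=0$ and $\E\chi(\ep_0)^2\le1$. By truncation and centring, $\varrho=\E[\ep_0\chi(\ep_0)]$ can be taken arbitrarily close to $1$. Write $\boldsymbol\chi=(\chi(\xi_j'))_{j\le n}$ and
\[
W=\langle w,\boldsymbol\chi\rangle-\tfrac12\|w\|^2-C\textstyle\sum_j|w_j|^3 .
\]
For a suitable $C$ and each fixed value of $e$, the integral of $\exp(W)$ against the marginal law of $\xi'$ is at most $1$. This means that $\E\exp(W-\iota_n)\le1$, and so $\iota_n\ge W-O_p(1)$.

The vector $w^\circ$ is the image of independent variables under a matrix with bounded norm and squared Hilbert--Schmidt norm $O(L)$. The forms $\langle w^\circ,\boldsymbol\chi\rangle$ and $\|w^\circ\|^2$ therefore have variances $O(L)$. Their means are $\varrho\log\det\mathbf S+O(1)$ and $\log\det\mathbf S+O(1)$, and $\E\sum_j|w_j^\circ|^3\le C$. By (\ref{eq:lin}), $\|w-w^\circ\|^2=O_p(\log L)$.

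It remains to bound $\langle w-w^\circ,\boldsymbol\chi\rangle=\langle y-y^\circ,\bB^\top\boldsymbol\chi\rangle$. Given all the $\xi'_j$, its second moment is at most
\[
\big(\|\beta\|^2+C\sup_uA_u'^2\big)\,\|\bB^\top\boldsymbol\chi\|^2=O_p(L).
\]
By Lemma \ref{lem:det}, it follows that $W=(\varrho-\tfrac12)\Lambda(\cJ)L+o_p(L)$. Insert this into (\ref{eq:split}), and let $\varrho\to1$ and $\cJ\to\cI$. We obtain $\kappa\le\kcopy<1$, and Theorem \ref{thm:one} applies. \hfill$\square$

\vspace{6pt}
\noindent\textbf{Proof of (iii) when $\kcopy>1$.}
Choose $\psi$ and $k$ with $1<k<\cJ v(d)-\Lambda(\cJ)/2$, and let $n=\lfloor T^\theta\rfloor$ with $1/k<\theta<1$.

Let $\bB$ now be the strictly lower triangular matrix for which $(\bB y^\circ)_u$ is the best linear predictor of $(\bC_n\xi')_u$ from $y_1^\circ,\ldots,y_{u-1}^\circ$. Let $m_u\le C/u$ be its mean squared error. The coordinates of $(\bI-\bB)y^\circ$ are uncorrelated, with variances $1/\cJ+m_u$, and the covariance matrix of $y^\circ$ is at least $\bI/\cJ$. Hence $\|\bB\|\le C$, $\|\bB\|_\HS^2\le\cJ\,\E\|\bB y^\circ\|^2\le CL$, and
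\begin{equation}
\cJ\sum_um_u=\sum_u\log(1+\cJ m_u)+O(1)=\log\det(\bI+\cJ\bC_n\bC_n^\top)+O(1).
\label{eq:mse}
\end{equation}

Return to the sample $X_1,\ldots,X_T$. For $t\in\cT$, compute $D$ from (\ref{eq:drift}) with $s=0$, and compute $y$ from $e_u=R^t_{t+u}$. Put $w=\bB y-D$ and $z_u=\psi(R^0_{t+u})-\mu$. Reject if, for some $t\in\cT$,
\[
\langle w,z\rangle-\tfrac12\cJ\|w\|^2\ge kL,\qquad\|w\|^2\le L^{9/8},\qquad\textstyle\sum_u|w_u|^3\le L^{1/2}.
\]
Under $P$ we have $R^0_t=\ep_t+r_t$, and $\sum_{\zeta T<t\le T}r_t^2\le L^{1/4}$ with probability tending to one. Each $w_u$ is predictable. As in Lemma \ref{lem:null}, inequality (\ref{eq:cgf}) with $x=r_{t+u}$ bounds the probability of this event together with rejection at $t$ by $\exp(-kL+CL^{7/8})$. Since $\theta k>1$, the size tends to zero.

Under the alternative, take $t=\eta$. Then $R^0_{\eta+u}=\ep_u+A'_u-D_u$. Put $w^\circ=\bB y^\circ-\bC_n\xi$. By (\ref{eq:dd}) and (\ref{eq:lin}), $\E\|w-w^\circ\|^2\le C\log L$. Also $\E w_u^{\circ2}\le C/u$, so the last two conditions for rejection hold with probability tending to one.

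The conditional mean of $z_u$ is $\cJ(A'_u-D_u)+O\{(A'_u-D_u)^2\}$, and $\sum_u(A_u'-D_u)^4=O_p(1)$. The martingale part of $\langle w,z\rangle$ has variance $O(L)$. Hence
\[
\langle w,z\rangle-\tfrac12\cJ\|w\|^2=\cJ\langle w^\circ,\bC_n(\xi'-\xi)\rangle-\tfrac12\cJ\|w^\circ\|^2+o_p(L).
\]
The two quadratic forms on the right have variances $O(L)$. By the orthogonality of prediction errors, both $\langle w^\circ,\bC_n(\xi'-\xi)\rangle$ and $\|w^\circ\|^2$ have mean $2\|\bC_n\|_\HS^2-\sum_um_u$. By (\ref{eq:mse}) and Lemmas \ref{lem:c} and \ref{lem:det}, the statistic equals $\{\cJ v(d)-\Lambda(\cJ)/2+o_p(1)\}L$. It exceeds $kL$ with probability tending to one, uniformly in $\eta\in\cT$. \hfill$\square$

\end{document}
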